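# A Direct Proof of the Regularized Form of Distributionally Robust Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Chen, Hao and Paschalidis that turns Wasserstein *Distributionally Robust Optimization (DRO)* for *Multiclass Logistic Regression (MLR)* into a regularized learning problem. The log-loss is the logarithm of a sum of exponentials. Comparing the exponents one at a time bounds the worst-case loss from above, and adding a single distant outlier gives the matching lower bound. No strong duality, convex conjugate or derivative is needed. The formula holds once the cost of changing a label reaches the largest norm of a training feature, so no limit in that cost is needed either. We also show that the matrix norm problem in the original statement is in general a relaxation, and determine when it is an equivalent reformulation.

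## 1. Introduction

We revisit the link between robustness and regularization in multi-class classification. For binary logistic regression with an infinite cost on label changes, minimizing the worst-case loss over a Wasserstein ball amounts to penalizing a norm of the coefficient vector [2]. The main theorem of Chen, Hao and Paschalidis [1, Theorem 2.1] carries this over to $K$ classes, with the penalty $\epsilon 2^{1/s}\|\mathbf B\|_s$ on the coefficient matrix $\mathbf B$.

Their proof splits the transport plan by sample and by class, and applies strong duality to an infinite-dimensional linear program. It then computes the domain of the convex conjugate of the log-loss in order to invoke [3, Theorem 6.3], and sends the label cost to infinity. This yields an exact expression for the worst-case loss, which the last step bounds using the matrix norm. The exact penalty equals the largest distance between two columns of $\mathbf B$. The same penalty is obtained for the multiclass hinge loss in [4], again through strong duality.

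The two principles behind our proof are known. A Lipschitz bound on the loss controls its worst-case expectation; see, e.g., [5, Proposition 1], and [6], which obtains MLR relaxations from the growth rate of the log-loss. Such a bound can be matched by sending a vanishing mass to infinity [3, 7, 8]. The closest work in method is that of Chu, Lin and Toh [9], who prove general sufficient conditions for exact regularization without strong duality. Their conditions must be verified for each loss, and their logistic application is binary with an infinite label cost.

Our contribution is an argument for MLR that needs none of these general theorems:

(i) One bilinear identity handles changes of features and of labels together. It replaces the dual program, the conjugate computation and the limit in the label cost.

(ii) The lower bound uses one outlier whose direction and label depend only on $\mathbf B$. No single-sample subproblem has to be solved.

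The statement in [1] needs one clarification. Its matrix norm problem is called a relaxation in the abstract and an equivalent reformulation in the text. The proof there supports the first description, and the second is false in general. We prove both the exact formula and the relaxation for all parameters. Separately, we prove the equivalence for exactly those dimensions and norms for which it holds on all data. The out-of-sample bound in [1] is a different result and is not treated here.

Section 2 states the main theorem, Section 3 settles when the relaxation is exact, and Section 4 concludes. Full proofs are in the Supplement (Section 5).

**Notational convention.** Vectors and matrices are boldfaced, a prime denotes transposition, and $[n]=\{1,\dots,n\}$. The exponents $r,s,t$ lie in $[1,\infty]$, with $1/r+1/s=1$ and $1/\infty=0$. For a matrix, $\|\mathbf B\|_s=\sup_{\mathbf a\ne\mathbf 0}\|\mathbf B\mathbf a\|_s/\|\mathbf a\|_s$. We write $\mathbf e_k$ for the $k$-th unit vector, $\mathbf 1$ for the all-ones vector, and $\delta_{\mathbf z}$ for the point mass at $\mathbf z$.

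## 2. Problem Formulation

Let $K\ge2$. A data point $\mathbf z=(\mathbf x,\mathbf y)$ belongs to $\mathcal Z=\mathbb R^p\times\{\mathbf e_1,\dots,\mathbf e_K\}$. For $\mathbf B=[\mathbf w_1\cdots\mathbf w_K]\in\mathbb R^{p\times K}$, the log-loss is

$$
h_{\mathbf B}(\mathbf x,\mathbf y)\triangleq\log\sum_{j=1}^K e^{\mathbf w_j'\mathbf x}-\mathbf y'\mathbf B'\mathbf x=\log\sum_{j=1}^K e^{\mathbf x'\mathbf B(\mathbf e_j-\mathbf y)}. \tag{1}
$$

It is nonnegative, since one term of the last sum equals $1$. For a constant $M>0$, equip $\mathcal Z$ with the metric

$$
l(\mathbf z,\tilde{\mathbf z})=\|\mathbf x-\tilde{\mathbf x}\|_r+M\|\mathbf y-\tilde{\mathbf y}\|_t. \tag{2}
$$

The Wasserstein distance $W_1(\mathbb Q,\mathbb P)$ is the infimum of $\int l\,\mathrm d\Pi$ over all couplings $\Pi$ of $\mathbb Q$ and $\mathbb P$. Given samples $\mathbf z_i=(\mathbf x_i,\mathbf y_i)$, $i\in[N]$, with empirical distribution $\hat{\mathbb P}_N$, and a radius $\epsilon>0$, the DRO problem is

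$$
\inf_{\mathbf B}\ \sup_{\mathbb Q\in\Omega}\mathbb E^{\mathbb Q}[h_{\mathbf B}],\qquad \Omega\triangleq\{\mathbb Q:\ W_1(\mathbb Q,\hat{\mathbb P}_N)\le\epsilon\}, \tag{3}
$$

where $\mathbb Q$ ranges over probability distributions on $\mathcal Z$. Define

$$
L(\mathbf B)\triangleq\frac1N\sum_{i=1}^N h_{\mathbf B}(\mathbf z_i),\qquad
D(\mathbf B)\triangleq\max_{j,k\in[K]}\|\mathbf B(\mathbf e_j-\mathbf e_k)\|_s,\qquad
R\triangleq\max_{i\in[N]}\|\mathbf x_i\|_r.
$$

**Theorem 2.1.** *If $M\ge2^{-1/t}R$, then for every $\mathbf B$,*

$$
\sup_{\mathbb Q\in\Omega}\mathbb E^{\mathbb Q}[h_{\mathbf B}]\;=\;L(\mathbf B)+\epsilon D(\mathbf B)\;\le\;L(\mathbf B)+\epsilon2^{1/s}\|\mathbf B\|_s. \tag{4}
$$

*Hence for all such $M$, and in particular as $M\to\infty$, problem (3) is exactly the minimization of $L+\epsilon D$, and it is bounded above by the DRO-MLR formulation of [1]:*

$$
\inf_{\mathbf B}\ \frac1N\sum_{i=1}^N h_{\mathbf B}(\mathbf x_i,\mathbf y_i)+\epsilon2^{1/s}\|\mathbf B\|_s. \tag{5}
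$$

The proof is in Section 5.1. The threshold on $M$ does not depend on $\mathbf B$, so the limit $M\to\infty$ may be taken before or after the infimum.

In the proof in [1], the exact penalty appears as $\max_k\sup_{\boldsymbol\gamma}\|\mathbf B(\boldsymbol\gamma-\mathbf e_k)\|_s$, with $\boldsymbol\gamma$ ranging over the probability simplex. That supremum is attained at a vertex, so this quantity is $D(\mathbf B)$. Thus (4) contains both conclusions of the original argument.

**Remark: weighted norms.** Suppose the feature cost in (2) is $\|\mathbf W^{1/2}(\mathbf x-\tilde{\mathbf x})\|_r$, with $\mathbf W$ positive definite. The substitution $\mathbf x\mapsto\mathbf W^{1/2}\mathbf x$, $\mathbf B\mapsto\mathbf W^{-1/2}\mathbf B$ preserves the loss and restores (2). For $M\ge2^{-1/t}\max_i\|\mathbf W^{1/2}\mathbf x_i\|_r$, the exact penalty is therefore $\epsilon D(\mathbf W^{-1/2}\mathbf B)$. It is at most $\epsilon2^{1/s}\|\mathbf W^{-1/2}\mathbf B\|_s$, the weighted regularizer of [1].

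## 3. Exactness of the Matrix Norm Regularizer

In this section we show that the inequality in Theorem 2.1 cannot in general be made an equality, even after minimizing over $\mathbf B$. Nothing here is needed to prove Theorem 2.1. We keep the assumption $M\ge2^{-1/t}R$.

**Theorem 3.1.** *Suppose that*

$$
K=2,\qquad\text{or}\qquad K=3\ \text{ and }\ s\in\{1,\infty\},\qquad\text{or}\qquad s=1\ \text{ and }\ p\le2. \tag{6}
$$

*Then, for all data and all $\epsilon>0$, problems (3) and (5) have the same optimal value. They also have the same minimizers, up to subtracting a common vector from the columns of $\mathbf B$.*

*For every other triple $(K,p,s)$, there are data and a radius for which (3) and (5) have different optimal values and no common minimizer.*

For example, take $p=1$, $K=3$, $r=s=2$, $\epsilon=0.6$, and the samples $(2,\mathbf e_1)$, $(-1,\mathbf e_2)$, $(-1,\mathbf e_3)$. Section 5.2 shows that the only solution of (5) is $\mathbf B=\mathbf 0$, with value $\log3$, whereas (3) has a strictly smaller value.

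## 4. Conclusion

The regularized form of Wasserstein DRO for MLR follows from a termwise comparison of exponentials and one outlier. The argument gives the exact worst-case loss at a finite label cost, together with the matrix norm formulation of [1]. That formulation is equivalent to the DRO problem for all data precisely in the cases (6).

## 5. Supplementary Material

### 5.1. Proof of Theorem 2.1

Fix $\mathbf B$, and write $h$, $L$, $D$ for $h_{\mathbf B}$, $L(\mathbf B)$, $D(\mathbf B)$.

*Upper bound.* For any $\mathbf z=(\mathbf x,\mathbf y)\in\mathcal Z$, $i\in[N]$ and $j\in[K]$,

$$
\mathbf x'\mathbf B(\mathbf e_j-\mathbf y)-\mathbf x_i'\mathbf B(\mathbf e_j-\mathbf y_i)
=(\mathbf x-\mathbf x_i)'\mathbf B(\mathbf e_j-\mathbf y)+\mathbf x_i'\mathbf B(\mathbf y_i-\mathbf y).
$$

By Hölder's inequality, the first term on the right is at most $D\|\mathbf x-\mathbf x_i\|_r$. The second vanishes if $\mathbf y=\mathbf y_i$, and otherwise is at most $DR\le DM2^{1/t}=DM\|\mathbf y-\mathbf y_i\|_t$. So moving from $\mathbf z_i$ to $\mathbf z$ raises each exponent in the last sum of (1) by at most $D\,l(\mathbf z,\mathbf z_i)$, and therefore

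$$
h(\mathbf z)\le h(\mathbf z_i)+D\,l(\mathbf z,\mathbf z_i).
$$

Integrate against a coupling of $\mathbb Q\in\Omega$ and $\hat{\mathbb P}_N$, and take the infimum over couplings. This gives $\mathbb E^{\mathbb Q}[h]\le L+\epsilon D$.

*Lower bound.* Choose $j,k$ attaining $D$, and $\mathbf u$ with $\|\mathbf u\|_r=1$ and $\mathbf u'\mathbf B(\mathbf e_j-\mathbf e_k)=D$. For $\tau\ge\epsilon$, consider the outlier $(\tau\mathbf u,\mathbf e_k)$. Keeping only the $j$-th term of the last sum in (1) shows that its loss is at least $\tau D$. Its distance from each sample is at most $\tau+R+2M$. Moving the fraction $q=\epsilon/(\tau+R+2M)$ of every sample's mass to it thus costs at most $\epsilon$, so

$$
\mathbb Q_\tau=(1-q)\hat{\mathbb P}_N+q\,\delta_{(\tau\mathbf u,\mathbf e_k)}\in\Omega,\qquad
\mathbb E^{\mathbb Q_\tau}[h]\ge(1-q)L+q\tau D.
$$

As $\tau\to\infty$, we have $q\to0$ and $q\tau\to\epsilon$. This proves the equality in (4).

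Finally, $D\le\|\mathbf B\|_s\max_{j,k}\|\mathbf e_j-\mathbf e_k\|_s=2^{1/s}\|\mathbf B\|_s$, which is the inequality in (4). ∎

### 5.2. Proof of Theorem 3.1

*Equivalence under (6).* Neither $L$ nor $D$ changes when $\mathbf B$ is replaced by $\mathbf B-\mathbf c\mathbf 1'$. In view of (4), it suffices to find, for each $\mathbf B$, a vector $\mathbf c$ with

$$
2^{1/s}\|\mathbf B-\mathbf c\mathbf 1'\|_s\le D(\mathbf B). \tag{7}
$$

Indeed, the objective of (5) at $\mathbf B-\mathbf c\mathbf 1'$ then equals the objective of (3) at $\mathbf B$. For $s=1$, condition (7) says that $\|\mathbf w_k-\mathbf c\|_1\le D(\mathbf B)/2$ for all $k$. The two $\ell_1$ cases below are classical facts about intersecting balls (cf. [10]), whose proofs we include.

- **$K=2$.** Take $\mathbf c=(\mathbf w_1+\mathbf w_2)/2$. Then $(\mathbf B-\mathbf c\mathbf 1')\mathbf a=\frac12(a_1-a_2)(\mathbf w_1-\mathbf w_2)$, and $|a_1-a_2|\le2^{1/r}\|\mathbf a\|_s$ gives (7).

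- **$K=3$, $s=\infty$.** Let $\mathbf c$ be the coordinatewise median of the columns. The absolute sum of each row of $\mathbf B-\mathbf c\mathbf 1'$ is then its largest entry minus its smallest. Maximizing over rows gives (7).

- **$K=3$, $s=1$.** Let $\mathbf m$ be the coordinatewise median, put $d_k=\|\mathbf w_k-\mathbf m\|_1$, and relabel so that $d_1\ge d_2\ge d_3$. In each coordinate $\mathbf m$ lies between any two columns, so $\|\mathbf w_j-\mathbf w_k\|_1=d_j+d_k$ for $j\ne k$. Hence $D(\mathbf B)=d_1+d_2$. Take $\mathbf c$ on the segment from $\mathbf m$ to $\mathbf w_1$, at distance $(d_1-d_2)/2$ from $\mathbf m$. It is within $(d_1+d_2)/2$ of every column.

- **$s=1$, $p\le2$.** Here $(\mathbb R^p,\ell_1)$ is isometric to $(\mathbb R^p,\ell_\infty)$; for $p=2$ use $(a,b)\mapsto(a+b,a-b)$. In $\ell_\infty$, the center of the smallest axis-parallel box containing a finite set is within half the set's diameter of each of its points.

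*Failure otherwise.* We use $N=K$ samples $(\mathbf x_k,\mathbf e_k)$ with $\sum_k\mathbf x_k=\mathbf 0$. Put $S(\mathbf B)=\sum_k\mathbf w_k'\mathbf x_k$ and $\bar{\mathbf w}=\frac1K\sum_j\mathbf w_j$. The arithmetic–geometric mean inequality and a Taylor expansion at $\theta=0$ give, respectively,

$$
\log\sum_je^{\mathbf w_j'\mathbf x}\ge\log K+\bar{\mathbf w}'\mathbf x,\qquad
\log\sum_je^{\theta\mathbf w_j'\mathbf x}=\log K+\theta\bar{\mathbf w}'\mathbf x+O(\theta^2).
$$

The terms in $\bar{\mathbf w}$ cancel when we average over the samples, so

$$
L(\mathbf B)\ge\log K-\frac{S(\mathbf B)}K,\qquad
L(\theta\mathbf B)=\log K-\frac{\theta S(\mathbf B)}K+O(\theta^2). \tag{8}
$$

Suppose there are numbers $0<\alpha<\beta$ and a matrix $\mathbf B_0$ such that

$$
S(\mathbf B)\le\alpha2^{1/s}\|\mathbf B\|_s\ \text{ for all }\mathbf B,\qquad S(\mathbf B_0)=\beta D(\mathbf B_0)>0. \tag{9}
$$

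Choose $\epsilon$ with $\alpha<K\epsilon<\beta$. By the first part of (8), $\mathbf B=\mathbf 0$ is the unique minimizer of (5), with value $\log K$. By the second part and (4), the objective of (3) at $\theta\mathbf B_0$ is below $\log K$ for small $\theta>0$. So the optimal values differ, and $\mathbf 0$ does not minimize (3).

It remains to arrange (9) in the cases outside (6).

- **$K=3$ and $1<s<\infty$, or $K\ge4$ and $1<s\le\infty$.** Let $\mathbf a=(2,-1,-1)$ in the first case and $\mathbf a=(1,1,-1,-1,0,\dots,0)$ in the second. With $\mathbf v=(1,0,\dots,0)\in\mathbb R^p$, put $\mathbf x_k=a_k\mathbf v$. Then $S(\mathbf B)=\mathbf v'\mathbf B\mathbf a\le\|\mathbf a\|_s\|\mathbf B\|_s$, so we may take $\alpha=2^{-1/s}\|\mathbf a\|_s$. This equals $(2^{s-1}+1)^{1/s}$ in the first case and $2^{1/s}$ in the second, and both are less than $2$. Let the $k$-th column of $\mathbf B_0$ be $\mathbf v$ if $a_k>0$ and $\mathbf 0$ otherwise. Then $S(\mathbf B_0)=2$ and $D(\mathbf B_0)=1$, so $\beta=2$.

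- **$K\ge4$, $s=1$ and $p\ge3$.** Let $\mathbf x_1,\dots,\mathbf x_4$ be $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$, padded with zeros, and let $\mathbf x_k=\mathbf 0$ for $k>4$. Then $S(\mathbf B)\le\sum_{k\le4}\|\mathbf w_k\|_1\le4\|\mathbf B\|_1$, so we may take $\alpha=2$. For $\mathbf B_0=[\mathbf x_1\cdots\mathbf x_K]$ we have $S(\mathbf B_0)=12$ and $D(\mathbf B_0)=4$, so $\beta=3$. ∎
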